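# A Short Proof That Mamba Learns to Ignore Outliers In Context, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li, Lu, Cui, Chen and Wang (2026) states that stochastic gradient descent (SGD) trains a one-layer Mamba model, on prompts with outliers, to arbitrarily small hinge loss on unseen tasks. We show that this theorem is false as stated, so it cannot be proved at full strength. At the initialization scale of their experiments, there are admissible instances whose loss exceeds $1/5$ after any prescribed number of steps.

We then give a short proof of a corrected theorem for the same model and algorithm. The loss on every task becomes at most $\epsilon+(\delta\beta)^{-2}$, where $\delta$ is the initialization scale and $\beta$ is the pattern norm. The proof reduces training to one scalar recursion, whose drift is signed by exchanging two outliers. The corrected theorem needs many patterns, and it shows that the accuracy is reached, not that it persists at all later times.

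## 1 Introduction

Mamba (Gu & Dao, 2023) processes a sequence through a recurrence with input-dependent gates. In in-context learning (ICL), a model predicts the label of a query from labeled examples in its prompt, and a gate offers a way to discard corrupted examples. Li et al. (2026) formalize this for binary classification. Their proof follows the attention matrices along each pair of patterns and follows the gate through two training phases. We ask:

*Which part of their guarantee is true, and how much of the training dynamics is needed to prove it?*

### 1.1 Major Contributions

1. **A refutation of the stated theorem.** Proposition 1 shows that its prompt length is insufficient. Theorem 1 shows that longer prompts, larger batches and more iterations do not repair it.

2. **A corrected theorem with a short proof.** Theorem 2 covers joint SGD on all parameters, every step size $\eta\le1$, every outlier magnitude and every outlier rate below one. It uses no training phases, no entrywise estimates of the attention matrices and no lemma of Li et al.

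3. **Robustness to unseen outliers.** The same lemmas give small classification error for shifted outliers with arbitrary labels (Theorem 3).

### 1.2 Related Works

**Training dynamics of Mamba.** The closest work is Li et al. (2026). The model, the data and the idea that attention matches patterns while the gate removes outliers are theirs. We know of no other proof or correction of their theorem. Jiang et al. (2025) treat in-context linear regression, and Oh et al. (2025) treat single-index targets. Shandirasegaran et al. (2026) study gates in sequence classification. Tong et al. (2026) study how a scalar gate delays ICL.

**Sources of the techniques.** Our exchange argument is the one behind Schur convexity of weighted sums of exchangeable variables (Marshall & Proschan, 1965). Lemma 3(b) is an elementary quantitative case of the continuity of perpetuities; see Alsmeyer et al. (2009). Following SGD through a few statistics (Ben Arous et al., 2022), showing that some weights barely move (Chizat et al., 2019), and analyzing a single step (Ba et al., 2022) are established strategies.

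## 2 Problem Formulation

We number examples backwards from the query. The query column is $p_0=(x_0,0)\in\mathbb R^{d+1}$, its label is $z\in\{\pm1\}$, and the examples are $p_i=(x_i,y_i)$ for $1\le i\le l$. For parameters $\Psi=(W_B,W_C,w)$ and the sigmoid $\sigma$, put

$$u_i=w^\top p_i,\qquad \sigma_i=\sigma(u_i),\qquad \pi_i=\prod_{0\le j<i}(1-\sigma_j),\qquad G_i=\sigma_i\pi_i .$$

The model of Li et al. is $F=\sum_{i=1}^lG_i\,y_i\,p_i^\top W_B^\top W_Cp_0$. With $\lambda=\delta^2\beta^2$, its margin is

$$m=zF=\lambda\sum_{i=1}^lG_ia_i,\qquad a_i=\lambda^{-1}zy_i\,p_i^\top W_B^\top W_Cp_0. \tag{1}$$

We call the $u_i$ *logits* and the $a_i$ *scores*. The loss is $\ell=(1-m)_+$, and we write $\chi=\mathbf 1[m<1]$.

**Training Algorithm.** Start from $W_B=W_C=W^0=\delta\,\mathrm{diag}(I_d,0)$, with $0<\delta\le0.2$, and from $w\sim\mathcal N(0,I_{d+1}/(d+1))$. Each step adds $\eta\le1$ times the average of $\chi\nabla m$ over $B$ fresh prompts.

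Let $\partial_i$ be the derivative in $u_i$ with the scores held fixed, and let $h=\sum_{i=1}^lG_izy_ip_i$. Then

$$\nabla_{W_B}m=W_Cp_0h^\top,\qquad \nabla_{W_C}m=W_Bhp_0^\top,\qquad \nabla_wm=\sum_{i\ge0}(\partial_im)\,p_i. \tag{2}$$

## 3 Main Theoretical Results

### 3.1 Main Theoretical Insights

**P1. A unit margin does not transfer to unseen tasks.** On a training task, examples of both classes come to support the prediction. On an unseen task, only one class may do so. Hinge training stops before this deficit is made up.

**P2. Early training is one-dimensional.** When there are many patterns, each appears rarely. To first order, only the common logit of the outliers moves.

**P3. Closed outlier gates give a uniform margin.** The clean examples then supply the binary digits of a uniform variable $U\in[0,1]$, and $m\approx\lambda U/2$.

### 3.2 Data and Tasks Modeling

There are $M_1$ relevant patterns $\mu_q$ and $M_2$ irrelevant patterns $\nu_k$, all of norm $\beta\ge1$, and $V$ outlier patterns $v_s^*$. All these vectors are mutually orthogonal.

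A task is an ordered pair of distinct relevant patterns, labeled $+1$ and $-1$. The set of all tasks is $\mathcal T$. Training tasks are drawn uniformly from a subset $\mathcal T_{tr}$ that is *balanced*: each pattern receives each label in exactly $|\mathcal T_{tr}|/M_1\ge1$ tasks. This is Condition 1 of Li et al.

**Definition 1 (Training prompts).** Given a task, the query and the $l_{tr}$ examples are independent. Each input is $\mu_q+\kappa\nu_k$, where $\mu_q$ is a fair choice from the task, $k$ is uniform, and $\kappa\sim U(-K,K)$ with $K\le1/2$. Its label is that of $\mu_q$. With probability $p_a<1$, an example is an *outlier*: it receives an extra term $\kappa_av_s^*$, with $s$ uniform, and its label is replaced by a fair sign. The query is never an outlier.

Two conventions here follow the calculations of Li et al.: $k$ is uniform, and $W_B,W_C$ are square. They leave $\|v_s^*\|$ unspecified. We allow any common value and set $R=\kappa_a\|v_s^*\|>0$.

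**Definition 2 (Testing prompts).** Replace $l_{tr},K,p_a$ by $l_{ts}$, any $K'$ and any $\alpha<1$. Outlier labels are arbitrary. Outlier terms are i.i.d., independent of the training run and of the other random choices in the inputs. They have the form

$$o=\kappa_a'\sum_sc_sv_s^*+o^\perp,\qquad \kappa_a'\ge\kappa_a,\qquad \sum_sc_s\ge L>0,\qquad \|o\|\le R',$$

where $o^\perp$ is orthogonal to all patterns.

### 3.3 The Stated Theorem and Two Obstructions

**Claim (Theorem 1 of Li et al.).** Let $\epsilon>0$, and assume

- (i) $B\gtrsim\max\{\epsilon^{-2},\,M_1(1-p_a)^{-1},\,\beta^{-4}V^2\kappa_a^{-2}(1-p_a)^{-2}\}\log\epsilon^{-1}$;
- (ii) $V\beta^{-4}\lesssim\kappa_a\lesssim V\beta(1-p_a)p_a^{-1}\epsilon^{-1}$;
- (iii) $(1-p_a)^{-1}\log M_1\lesssim l_{tr}\lesssim p_a^{-1}\mathrm{poly}(M_1^{\kappa_a})$;
- (iv) $T\ge T_M=\Theta(\eta^{-1}(1-p_a)^{-1}\beta^{-2}M_1)$.

Then $\mathcal L(\Psi^{(T)})\le\epsilon$, where $\mathcal L$ is the expected loss under Definition 1 for a uniform task in $\mathcal T$.

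**Proposition 1.** *Every $\Psi$ satisfies $\mathcal L(\Psi)\ge p_a^{\,l_{tr}}$.*

*Proof.* With probability $p_a^{l_{tr}}$, all examples are outliers. On this event, a task and its reversal produce the same law of prompts but opposite query labels. Now use $(1-F)_++(1+F)_+\ge2$. ∎

This already refutes the Claim. Fix admissible parameters with $p_a>0$, let $\epsilon\to0$, and increase $B$ to maintain (i). Conditions (ii)–(iv) remain true. The second obstruction persists even when $l_{tr}$ and $T$ depend on $\epsilon$.

**Theorem 1 (A Loss Floor on Unseen Tasks).** *Let $p_a=0$. Fix $\delta,\beta,\eta,M_2$, an even $M_1\ge25\beta^2(\lambda+4)$, and any $T$. Train on the balanced set of tasks $(\mu_{2n-1},\mu_{2n})$ and $(\mu_{2n},\mu_{2n-1})$, $n\le M_1/2$. With probability tending to one as $l_{tr},B,d\to\infty$ and $K\to0$,*

$$\mathcal L(\Psi^{(T)})>\tfrac15(2\lambda+5)^{-9}.$$

*If $\lambda\le1/2$, the right side can be replaced by $1/5$.*

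**Remark 1.** Li et al. explicitly allow $p_a=0$, which makes the upper bounds in (ii) and (iii) vacuous. These instances therefore satisfy (i)–(iv) for large $\kappa_a$ and $T$. Their experimental values $\delta=0.2$ and $\beta=3$ give $\lambda=0.36$. Their lower bound on $F$ adds the weights of all clean examples, and this is the step that fails on unseen tasks.

### 3.4 Learning and Generalization: The Corrected Theorems

Set $\Lambda=\max\{1,\lambda\}$ and

$$M=\min\{M_1,M_2,B,e^{(1-p_a)l_{tr}}\},\qquad \omega=\frac{(1-p_a)^2}{12},$$

$$A=\frac{\eta R^2\lambda\,p_a(1-p_a)}{128V},\qquad \Phi_T=\max\{e^A,\ AT/\Lambda^2\}.$$

**Theorem 2 (Convergence and Sample Complexity).** *There is a fixed polynomial $C_0$ in $\beta,1/\delta,R$ with the following property. Let $\epsilon\in(0,1)$ and $T\ge1$. Suppose that*

$$T\ge\frac{512\,V\Lambda^2}{\eta R^2(1-p_a)^2\epsilon}\qquad\text{or}\qquad A\ge\log\frac{4\lambda}{(1-p_a)\epsilon}, \tag{3}$$

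*and that*

$$M\ge(C_0/\epsilon)^{8/\omega^T}. \tag{4}$$

*Then, with probability at least $1-\epsilon$, the expected loss of $\Psi^{(T)}$ under Definition 1 is at most $\epsilon+1/\lambda$ on every task in $\mathcal T$.*

**Remark 2 (What is recovered).** Suppose $\lambda\ge2/\epsilon$. Applying Theorem 2 with $\epsilon/2$ gives the conclusion of the Claim, for each task separately. Condition (ii) and the upper bound in (iii) are not used. For $\epsilon\le1/e$, conditions (i) and (iii) with constants at least one give $M=\min\{M_1,M_2\}$. The iteration count in (3) does not involve $M_1$, so it is below $T_M$ for large $M_1$.

Now fix $\eta,R,V$ and $p_a>0$. Since $A$ is linear in $\lambda\ge2/\epsilon$, the second alternative in (3) holds for all small $\epsilon$. One step then suffices, and (4) is a polynomial condition. Polynomial lower bounds in $1/\epsilon$ are necessary for $\lambda$, by Theorem 1. When $l_{tr}\asymp\log M_1$, they are also necessary for $M_1$, by Proposition 1.

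**Remark 3 (What is not recovered).** Condition (4) restricts $T$ to $O(\log\log M)$. Theorem 2 is thus a guarantee for early stopping, and it does not cover $T\ge T_M$.

**Theorem 3 (Generalization with Shifted Outliers).** *Let $\epsilon\in(0,1)$ and $T\ge1$. Assume (4), with $C_0$ now a fixed polynomial in $\beta,1/\delta,R,V,K',R'$. Suppose that*

$$\Phi_T^{\,L}\ge\frac{32}{(1-\alpha)\epsilon^2},\qquad \frac{\log M}{1-\alpha}\le l_{ts}\le e^{\sqrt d}.$$

*Then for every task, $\Pr(zF\le0)\le\epsilon$, where the probability is over training and the testing prompt.*

**Remark 4.** Theorem 3 needs no lower bound on $\lambda$. The loss floor comes from small margins and does not prevent accurate classification.

## 4 Conclusion, Limitations, and Future Works

The stated hinge-loss guarantee fails, but the mechanism proposed by Li et al. has a short proof when patterns are numerous. In this regime the initial attention already matches patterns, and training only has to close the outlier gates.

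We do not know whether the corrected bound persists to $T\ge T_M$, or whether $M_2$ must be large. We have not examined the results of Li et al. on linear Transformers.

## A Proof Sketch of Main Theorems

We compare SGD with a reference model whose only parameter is the outlier logit $\theta$. Lemmas 1 and 2 show that $\theta$ decreases. Lemma 3 describes the reference margin, and Lemmas 4 and 5 transfer this description to SGD. Theorem 1 applies Lemma 1 to a different symmetric trajectory.

## B Key Lemmas

Prolong each prompt to an infinite i.i.d. sequence of examples, and set $a_i=0$ for $i>l$. This changes neither $m$ nor its gradient. Let $O$ be the set of outlier positions.

For $\theta\le0$, define

$$w^\circ(\theta)=\frac{\theta}{R^2}\sum_s(\kappa_av_s^*,0),\qquad u_i^\circ=w^\circ(\theta)^\top p_i,$$

$$a_i^\circ=zy_i\,\mathbf 1[x_i\text{ and }x_0\text{ share their relevant pattern}].$$

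The *reference margin* $m^\circ$ is (1) with these logits and scores and with $l=\infty$. Put $\chi^\circ=\mathbf 1[m^\circ<1]$.

The query and the clean examples have $u_i^\circ=0$, and a clean score $a_i^\circ$ is a fair bit. A training outlier has $u_i^\circ=\theta$, and its score is $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Using training prompts, define

$$D(\theta)=-\mathbb E\Big[\chi^\circ\sum_{i\in O}\partial_im^\circ\Big],\qquad \theta_0=0,\qquad \theta_{t+1}=\theta_t-\frac{\eta R^2}{V}D(\theta_t). \tag{5}$$

Let $|w|_*$ be the largest absolute coordinate of $w$ along the normalized patterns of all three kinds and the label axis. Put

$$\rho(\Psi,\theta)=\|W_B-W^0\|_F+\|W_C-W^0\|_F+|w-w^\circ(\theta)|_*,\qquad \zeta=M^{-1/4}.$$

Below, $C\ge1$ denotes quantities bounded by fixed polynomials in $\beta,1/\delta,R$, and also in $V,K',R'$ for testing prompts.

**Lemma 1 (Exchange).** *In (1), let $l=\infty$. Fix logits with $\sum_i\sigma_i=\infty$ that are constant on a set $O\subseteq\{1,2,\dots\}$. Let the scores be uniformly bounded, i.i.d. on $O$, and fixed off $O$. Then for $i\in O$,*

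$$\mathbb E[\chi\,\partial_im]\le\lambda\sigma_i\sum_{j>i,\ j\notin O}G_j\,\mathbb E[\chi(a_i-a_j)].$$

*If the scores on $O$ are symmetric about zero, then also $\mathbb E[\chi a_i]\le0$.*

**Lemma 2 (The gate closes).** *The sequence $\theta_t$ is nonincreasing, and $e^{-\theta_T}\ge\Phi_T$ for $T\ge1$.*

**Lemma 3 (Reference margin).**

*(a) Suppose outliers have rate $\alpha$ and reference logits at most $\vartheta$. There is a uniform variable $U\in[0,1]$ with*
$$\mathbb E|m^\circ-\lambda U/2|\le\frac{2\lambda\alpha e^\vartheta}{1-\alpha}.$$

*(b) For training prompts and $\theta\le0$, we have $\Pr(|m^\circ-1|\le r)\le(16r/\lambda)^{2\omega}$ for all $r>0$.*

**Lemma 4 (Comparison).** *If $\rho=\rho(\Psi,\theta)\le1$, then under Definition 1, on every task,*

$$\mathbb E\Big[|m-m^\circ|+\sum_{i\ge0}|\partial_im-\partial_im^\circ|\Big]\le C(\rho+\zeta).$$

*For testing prompts with $l_{ts}\ge(1-\alpha)^{-1}\log M$, the same holds after adding $C\,\mathbb E\max_{i\le l_{ts}}|w^\top(o_i^\perp,0)|$ on the right. Here $o_i^\perp=0$ for clean examples.*

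**Lemma 5 (Tracking).** *Let $\rho_t=\rho(\Psi^{(t)},\theta_t)$ and $e_t=\zeta+\mathbb E\min\{1,\rho_t\}$. Then $e_t\le C\zeta^{\omega^t}$ for all $t$.*

## C Proof of Main Theorems

### C.1 Proof of Theorem 1

**The limiting trajectory.** First take $l=\infty$, $K=0$, $w^{(0)}=0$ and exact expected gradients. Put $\tau=\eta\beta^2/M_1\le1/(25(\lambda+4))$. We show by induction that:

- $w=(u/\beta^2)\sum_q(\mu_q,0)$ for a scalar $u$, so all logits equal $u$;
- $W_B=W_C$ has eigenvalues $s_\pm$ on the vectors $\mu_{2n-1}\pm\mu_{2n}$ and equals $W^0$ on their orthogonal complement.

Write $\lambda_\pm=\beta^2s_\pm^2$. Let $\mu_q$ be the pattern of the query and $\mu_{q'}$ the other pattern of the task. Let $X$ and $Y$ be the total weights $G_i$ of the examples carrying $\mu_q$ and $\mu_{q'}$. Then $S:=X+Y=1-\sigma(u)$ and $h=(X\mu_q-Y\mu_{q'},\,zS)$. Hence

$$m=\begin{cases}\frac12\lambda_-S+\frac12\lambda_+(X-Y)&\text{on a training task},\\[2pt] \frac12(\lambda_-+\lambda_+)X&\text{on an unseen task.}\end{cases} \tag{6}$$

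In training, $q$, $z$ and $(X,Y)$ are independent, and $q$ and $z$ are uniform. Averaging (2) therefore cancels the label coordinates and preserves the stated form, with updates

$$s_\pm\leftarrow s_\pm\big(1+\tau\,\mathbb E[\chi(X\mp Y)]\big),\qquad u\leftarrow u+\tau\,\mathbb E\Big[\chi\sum_{i\ge0}\partial_im\Big].$$

The variable $X-Y$ is symmetric, and $\chi$ is nonincreasing in it. So $-1\le\mathbb E[\chi(X-Y)]\le0$, and $0<\lambda_+\le\lambda\le\lambda_-$ at all times.

In particular $m\ge0$, so $\partial_0m=-\sigma(u)m\le0$. Lemma 1, with $O$ the set of all examples, gives $\mathbb E[\chi\partial_im]\le0$ for $i\ge1$. Thus $u$ never increases, and $S\ge1/2$.

All the numbers $\lambda a_i=(\lambda_-\pm\lambda_+)/2$ lie in $[0,\lambda_-]$. Identity (8) below then gives

$$\sum_{i\ge0}|\partial_im|\le\sigma(u)S\lambda_-+(1-\sigma(u))S\lambda_-=S\lambda_-.$$

The increments in one step therefore satisfy

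$$|\Delta u|\le\tau S\lambda_-\,\mathbb E\chi\le\tfrac12\Delta\lambda_-. \tag{7}$$

By (6), a step is nonzero only if $S(\lambda_--\lambda)<2$, which forces $\lambda_-<\lambda+4$. Hence $\lambda_-\le(\lambda+4)(1+\tau)^2\le\lambda+5$ at all times. Summing (7) gives $u\ge-5/2$.

**The loss on an unseen task.** Let $n=\lceil9\log_2(2\lambda+5)\rceil$. With probability $2^{-n}$, the first $n$ examples all carry $\mu_{q'}$. On this event,

$$X\le(1+e^{-5/2})^{-n}\le2^{-n/9},$$

so $m\le1/2$ by (6). The expected loss is thus at least $\frac14(2\lambda+5)^{-9}$.

Now suppose $\lambda\le1/2$. Before any nonzero step, $S\lambda_-<2.5$ and $\lambda_-<4.5$. By (7) and $\sigma'\le1/4$, the step multiplies $S$ by at most $1+\tau\lambda_-/4$. It multiplies $\lambda_-$ by at most $(1+\tau)^2$. Since $\tau\le0.01$, we have $S\lambda_-\le2.6$ at all times. So $\mathbb Em=S(\lambda_-+\lambda_+)/4\le0.775$, and the loss is at least $0.225$.

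Unseen tasks form a fraction $(M_1-2)/(M_1-1)>0.98$ of $\mathcal T$. Both strict inequalities of the theorem therefore hold for the limiting trajectory.

**Passage to SGD.** All updates take place in the span of the patterns and the label axis, whose dimension is fixed. There, $w^{(0)}\to0$ in probability as $d\to\infty$.

Near a limiting iterate the gates are bounded below, so the weights $G_i$ decay geometrically. Couple the prompts by writing each $\kappa$ as $K$ times a $U(-1,1)$ variable. Then $m$ and $\nabla m$ converge boundedly as the parameters approach that iterate, $l\to\infty$ and $K\to0$.

It remains to handle $\chi$. Erdős (1945) proved that a sum of $n$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. Conditioning on all but $n$ signs and letting $n\to\infty$ shows that $X-Y=\sum_i\pm G_i$ has no atoms. Since $\lambda_+>0$, we get $\Pr(m=1)=0$, so $\chi$ converges almost surely.

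The expected update therefore converges, and the batch error is $O(B^{-1/2})$ in mean. By induction over the $T$ steps, the SGD iterates and their losses converge in probability to the limiting ones. ∎

### C.2 Proof of Theorem 2

Lemma 5 and (4) give $e_T\le C(\epsilon/C_0)^2$. Choose $C_0$ so large that $e_T/\epsilon<1$. By Markov's inequality, $\rho_T\le e_T/\epsilon$ with probability at least $1-\epsilon$. On this event, Lemma 4 gives $\mathbb E|m-m^\circ|\le\epsilon/2$ for every task, after enlarging $C_0$.

Lemmas 2 and 3(a), with either alternative in (3), give

$$\mathbb E|m^\circ-\lambda U/2|\le\frac{2\lambda p_a}{(1-p_a)\Phi_T}\le\frac\epsilon2.$$

The hinge loss is $1$-Lipschitz, so

$$\mathbb E\ell\le\epsilon+\int_0^1(1-\lambda x/2)_+\,dx\le\epsilon+1/\lambda.\qquad∎$$

### C.3 Proof of Theorem 3

A testing outlier has reference logit $\theta_T(\kappa_a'/\kappa_a)\sum_sc_s\le L\theta_T$.

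By (2), training does not change $w^\top(o_i^\perp,0)$. Given the testing prompt, these are centered Gaussians of variance at most $R'^2/d$. Their expected maximum modulus is at most $R'\sqrt{2\log(2l_{ts})/d}\le2R'\zeta$, because $l_{ts}\le e^{\sqrt d}$ and $d\ge M$. Lemmas 2, 3(a) and 4 now give

$$\mathbb E\big[|m-\lambda U/2|\,\mathbf 1[\rho_T\le1]\big]\le\lambda\epsilon^2/16+Ce_T.$$

If $m\le0$, then $U\le\epsilon/2$ or $|m-\lambda U/2|\ge\lambda\epsilon/4$. Also $\Pr(\rho_T>1)\le e_T$. Markov's inequality gives

$$\Pr(m\le0)\le3\epsilon/4+Ce_T/\epsilon.$$

By Lemma 5 and (4), this is at most $\epsilon$ for large enough $C_0$. ∎

## D Proof of Supportive Lemmas

### D.1 Proof of Lemma 1

Since $\sum_j\sigma_j=\infty$, telescoping gives $\sum_{j>i}G_j=\pi_{i+1}$. Also $(1-\sigma_i)G_i=\sigma_i\pi_{i+1}$. So for $i\ge1$,

$$\partial_im=\lambda(1-\sigma_i)G_ia_i-\lambda\sigma_i\sum_{j>i}G_ja_j=\lambda\sigma_i\sum_{j>i}G_j(a_i-a_j). \tag{8}$$

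Let $i<j$ both lie in $O$, so that $G_i\ge G_j$. Exchange $a_i$ and $a_j$, and call the resulting quantities $m'$ and $\chi'$. Then $m-m'=\lambda(G_i-G_j)(a_i-a_j)$, which implies $(\chi-\chi')(a_i-a_j)\le0$. By exchangeability, this product has expectation $2\,\mathbb E[\chi(a_i-a_j)]$. Dropping these nonpositive terms from (8) proves the first assertion.

For the second, replace $a_i$ by $-a_i$ instead. Then $(\chi-\chi')a_i\le0$, and this product has expectation $2\,\mathbb E[\chi a_i]$. ∎

### D.2 Proof of Lemma 2

All weights here are reference weights. Condition on $O$ and on the clean scores. Lemma 1 gives

$$D(\theta)\ge\lambda\sigma(\theta)\,\mathbb E\Big[\chi^\circ\sum_{i\in O}\ \sum_{j>i,\ j\notin O}G_ja_j^\circ\Big]. \tag{9}$$

Every term is nonnegative, so $\theta_t$ is nonincreasing. We bound (9) below on two events.

**The first step.** Let $\theta=0$. With probability $p_a(1-p_a)/8$, example 1 is an outlier of score $-1$ and example 2 is clean with score $1$. Then $m^\circ\le0$ and $G_2=1/8$. So $D(0)\ge\lambda p_a(1-p_a)/128$, and $\theta_1\le-A$.

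**A general step.** Let $J$ be the first index $J\ge2$ with $\pi_J\le1/(2\Lambda)$. Each factor $1-\sigma_i$ is at least $1/2$, so $\pi_J\ge1/(4\Lambda)$. If $n$ clean examples precede $J$, then $2^{-n}\ge2\pi_J\ge1/(2\Lambda)$.

Impose the following conditions in order. Each probability is conditional on the earlier conditions.

1. Example 1 is an outlier. This has probability $p_a$.
2. All clean examples before $J$ have score $0$. This has probability at least $1/(2\Lambda)$.
3. Example $J$ is clean with score $1$. This has probability $(1-p_a)/2$, since $J$ is determined by the examples before it.
4. $\sum_{i\in O}G_ia_i^\circ\le0$. This has probability at least $1/2$, by symmetry of the outlier scores.

On this event, $m^\circ\le\lambda\pi_J<1$ and $G_J\ge1/(8\Lambda)$. Keep only the term $(i,j)=(1,J)$ in (9), and use $\sigma(\theta)\ge e^\theta/2$. This gives

$$D(\theta)\ge\frac{\lambda p_a(1-p_a)}{128\Lambda^2}\,e^\theta.$$

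By (5) and $e^x\ge1+x$, we conclude that $e^{-\theta_{t+1}}\ge e^{-\theta_t}+A/\Lambda^2$. ∎

### D.3 Proof of Lemma 3

(a) Let $i_1<i_2<\cdots$ be the clean example positions, and put $U=\sum_n2^{-n}a^\circ_{i_n}$. The digits are independent fair bits, so $U$ is uniform.

We have $G_{i_n}\le2^{-n-1}$ and $\sum_{i\ge1}G_i=1/2$. The shortfalls $2^{-n-1}-G_{i_n}$ are therefore nonnegative and sum to $Z=\sum_{i\in O}G_i$. Hence $|m^\circ-\lambda U/2|\le2\lambda Z$. Finally,

$$\mathbb EZ\le\alpha e^\vartheta\sum_{i\ge1}\frac12\Big(\frac{1+\alpha}2\Big)^{i-1}=\frac{\alpha e^\vartheta}{1-\alpha}.$$

(b) Put $H=2m^\circ/\lambda\in[-1,1]$. Let $Q(r)$ be the supremum of $\Pr(H\in I)$ over intervals $I$ of length $r$. Given the first two examples, $H$ is an affine function, with slope at least $1/4$, of an independent copy of $H$.

If both examples are clean with score $0$, then $H\le1/4$. If both are clean with score $1$, then $H\ge1/2$. Each case has probability $3\omega$, and an interval of length $r<1/4$ misses one of the two ranges. Thus

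$$Q(r)\le(1-3\omega)Q(4r)\le4^{-2\omega}Q(4r)\qquad(r<1/4).$$

The bound $Q(r)\le(4r)^{2\omega}$ is trivial for $r\ge1/4$, and it follows for smaller $r$ by iteration. Apply it to an interval of length $4r/\lambda$. ∎

### D.4 Proof of Lemma 4

For any logits, put $N_j=1+\sum_{0\le i<j}\sigma_i$. The derivative $\partial_i\log G_j$ equals $-\sigma_i$ for $i<j$, equals $1-\sigma_j$ for $i=j$, and vanishes for $i>j$. Therefore

$$\sum_i|\partial_iG_j|\le G_jN_j,\qquad \sum_{i,i'}|\partial_i\partial_{i'}G_j|\le2G_jN_j^2.$$

Since $G_j\le(N_{j+1}-N_j)e^{1-N_j}$ and $N_{j+1}-N_j\le1$, we also have

$$\sum_jG_jN_j^2\le\int_1^\infty x^2e^{2-x}\,dx<14.$$

**Changing the logits.** The scores are bounded by $C$. By the mean value theorem and the bounds above, replacing $u$ by $u^\circ$ contributes at most $C\max_{i\le l}|u_i-u_i^\circ|$ to the quantity in the lemma. This is at most $C\rho$, plus the stated extra term for testing prompts.

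**Changing the scores.** Let $k_j$ be the irrelevant index of $x_j$. Orthogonality of the patterns gives

$$|a_j-a_j^\circ|\le C\rho+C\,\mathbf 1[k_j=k_0]+\mathbf 1[j>l].$$

At the reference logits, replacing $a$ by $a^\circ$ contributes at most

$$2\lambda\sum_jG_jN_j|a_j-a_j^\circ|\le C\Big(\sum_jG_j|a_j-a_j^\circ|^2\Big)^{1/2},$$

by Cauchy–Schwarz. The reference weights are independent of the $k_j$, so the expectation is at most $C(\rho^2+M_2^{-1}+\mathbb E\pi_{l+1})^{1/2}$.

Finally, $\mathbb E\pi_{l+1}\le((1+p_a)/2)^l\le e^{-(1-p_a)l/2}\le\zeta^2$. For testing prompts, replace $p_a$ by $\alpha$. ∎

### D.5 Proof of Lemma 5

Condition on $\Psi^{(t)}$, and suppose $\rho=\rho_t\le1$. By (2) and the bounds in D.4, each sample gradient has norm at most $C$. The batch average thus differs from its expectation by at most $C/\sqrt B\le C\zeta$ in mean. We now estimate the expected update.

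**Attention.** Balance makes the pattern of the query uniform, so $\|\mathbb E\,p_0p_0^\top\|_{op}\le\beta^2/M$. Cauchy–Schwarz, applied to each row, gives

$$\|\mathbb E[\chi hp_0^\top]\|_F^2\le\mathbb E\|h\|^2\;\|\mathbb E\,p_0p_0^\top\|_{op}\le C/M.$$

By (2), the expected updates of $W_B$ and $W_C$ have norm at most $C\zeta$.

**Gate.** Take $r=\sqrt{\rho+\zeta}$. Lemmas 3(b) and 4 give

$$\Pr(\chi\ne\chi^\circ)\le\Pr(|m^\circ-1|\le r)+\frac{\mathbb E|m-m^\circ|}{r}\le C(\rho+\zeta)^\omega.$$

By Lemma 4 again, $\mathbb E[\chi\nabla_wm]$ is within $C(\rho+\zeta)^\omega$ of

$$g=\mathbb E\Big[\chi^\circ\sum_{i\ge0}(\partial_im^\circ)p_i\Big].$$

The coefficients $\chi^\circ\partial_im^\circ$ depend only on $O$, on which examples share the pattern of the query, and on the products $zy_i$. These data are independent of the task, of $z$, of the irrelevant terms and of the outlier indices.

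Conditionally on these data, each $y_i$ has mean zero, and by balance each relevant pattern is uniform. The conditional mean of $p_i$ is therefore

$$\Big(\bar\mu+\mathbf 1[i\in O]\,\frac{\kappa_a}V\sum_sv_s^*,\ 0\Big),\qquad \bar\mu=\frac1{M_1}\sum_q\mu_q.$$

Since $\|\bar\mu\|=\beta/\sqrt{M_1}$, the vector $\eta g$ is within $C\zeta$ of

$$-\frac{\eta D(\theta_t)}V\sum_s(\kappa_av_s^*,0)=w^\circ(\theta_{t+1})-w^\circ(\theta_t).$$

**Iteration.** We have shown that $\mathbb E[\rho_{t+1}\mid\Psi^{(t)}]\le C(\rho_t+\zeta)^\omega$ when $\rho_t\le1$. When $\rho_t>1$, we use $\min\{1,\rho_{t+1}\}\le1$. Jensen's inequality then gives $e_{t+1}\le Ce_t^\omega$.

Initially, $\rho_0$ is the maximum modulus of at most $d+1$ centered Gaussians of variance $1/(d+1)$. So $\mathbb E\rho_0\le2d^{-1/4}\le2\zeta$, and $e_0\le3\zeta$. Since $\sum_{n\ge0}\omega^n\le2$, iterating gives $e_t\le3C^2\zeta^{\omega^t}$. ∎
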